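# An Elementary Convergence Proof for Factor-Bounded Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-bounded Nonnegative Matrix Factorization (NMF) approximates a data matrix by a product of two factors whose entries lie in prescribed intervals. Liu, Li, Zhu, Brand, and Wang proved that the factors computed by alternating projected gradient descent converge. Their proof, like the others known to us, rests on the Kurdyka–Łojasiewicz inequality, which it imports from semialgebraic and subanalytic geometry. In this article, we give a short proof that needs none of that theory. A dimension count shows that the minimizers of one explicit penalty function lie on an algebraic curve, and one differentiation along that curve gives the gradient inequality we need. We recover convergence of the whole sequence, criticality of its limit, and the convergence rates, for a wider range of step sizes. The argument also covers norm-bounded factors.

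**Additional Key Words and Phrases:** Nonnegative matrix factorization, projected gradient descent, sequence convergence, Łojasiewicz inequality, algebraic dependence

## 1 INTRODUCTION

Given $X\in\mathbb R^{m\times n}$, **Nonnegative Matrix Factorization** (**NMF**) looks for nonnegative matrices $F\in\mathbb R^{m\times r}$ and $G\in\mathbb R^{r\times n}$ that minimize

$$h(F,G)=\tfrac12\|X-FG\|^2. \tag{1}$$

All norms in this article are Frobenius (Euclidean) norms. Liu et al. [14] imposed lower and upper bounds on the entries of both factors and took projected gradient steps in $F$ and $G$ in turn. Their main result [14, Theorem 2] is that the whole sequence of factors converges. This does not follow from the decrease of $h$, because the critical points need not be isolated and the iterates could drift along them.

The shortest earlier route that we know is the scheme of Attouch, Bolte, and Svaiter [4], whose block versions are due to Xu and Yin [18] and to Bolte, Sabach, and Teboulle [8]. The proof in [14] follows this route. It bounds a subgradient of the constrained objective, quotes the nonsmooth **Kurdyka–Łojasiewicz** (**KL**) inequality [6], makes that inequality uniform over the set of limit points, and sums a recursion between consecutive step lengths.

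Most of the difficulty lies in the quoted inequality. Even its smooth form, due to Łojasiewicz [15], is usually derived from the structure theory of subanalytic or o-minimal sets [5, 13, 17] or from resolution of singularities [10]. For polynomials, the usual tools are quantifier elimination and curve selection. An elementary treatment of analytic functions appears in [19, Appendix A], but it stops at three variables.

In this article, we prove the theorem of [14] together with the gradient inequality behind it. Beyond calculus, we use two facts: (1) any $d+1$ polynomials in $d$ variables satisfy a polynomial relation; and (2) the roots of a polynomial in two variables have Puiseux expansions. Each takes a few lines, and we include both arguments. We need no quantifier elimination, curve selection lemma, Sard theorem, or subdifferential calculus. Our inequality is uniform on the feasible set from the start, so the covering argument disappears as well.

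Several ideas are borrowed. The one-step estimates are standard [4, 8]. Measuring the gradient along a face is a simple case of the stratification idea in [7]. Comparing orders of vanishing along an arc is the classical last step in proofs of gradient inequalities (see [17]). Generic perturbations were used to place extremal points on algebraic curves by Kollár [12], D'Acunto and Kurdyka [9], and Jelonek and Kurdyka [11], and these works are the closest to ours. The passage from a gradient inequality to finite length and rates goes back to Łojasiewicz, with discrete versions in [1, 3]. What we have not found elsewhere is the proof of Lemma 2, in which a penalty function and a dimension count replace the geometry.

## 2 THE FACTOR-BOUNDED PROBLEM

The problem is to minimize $h$ over $B=\mathbb F\times\mathbb G$, where

$$\mathbb F=\{F:F_L\le F\le F_U\},\qquad \mathbb G=\{G:G_L\le G\le G_U\}, \tag{2}$$

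with finite entrywise bounds $0\le F_L\le F_U$ and $0\le G_L\le G_U$. We write $W=(F,G)$ and regard $B$ as a box in $\mathbb R^N$, where $N=(m+n)r$. A point $W^\star\in B$ is *critical* if

$$\langle\nabla h(W^\star),W-W^\star\rangle\ge0\quad\text{for all }W\in B.$$

This is the condition $0\in\partial(h+\delta_B)(W^\star)$ used in [14], where $\delta_B$ is the indicator function of $B$.

### 2.1 The Alternating Projected Gradient Iteration

Let $\mathcal P_{\mathbb F}$ and $\mathcal P_{\mathbb G}$ be the Euclidean projections onto the two sets. From an arbitrary $W_0$, Algorithm 1 of [14] computes

$$\begin{aligned}
F_{k+1}&=\mathcal P_{\mathbb F}\big(F_k-\lambda\nabla_Fh(F_k,G_k)\big),\\
G_{k+1}&=\mathcal P_{\mathbb G}\big(G_k-\mu\nabla_Gh(F_{k+1},G_k)\big),
\end{aligned} \tag{3}$$

where $\nabla_Fh=(FG-X)G^T$ and $\nabla_Gh=F^T(FG-X)$. Thus $W_k\in B$ for $k\ge1$. Let $L>0$ be such that, on $B$, the map $\nabla_Fh$ is $L$-Lipschitz in $F$ and the map $\nabla_Gh$ is $L$-Lipschitz in $G$. We assume throughout that

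$$0<\lambda,\mu<2/L. \tag{4}$$

*Remark 1.* The assumption in [14] is $\lambda,\mu<1/L_c$, where $L_c$ is a Lipschitz constant of the full gradient on $B$. Any such constant can serve as $L$, so Equation (4) is a weaker assumption. The formulas for the gradients also show directly that any $L\ge\max(\|F_U\|^2,\|G_U\|^2)$ will do, and this includes the explicit value of $L_c$ given in [14].

## 3 CONVERGENCE ANALYSIS

We start with the routine estimates for one iteration. Write $d_k=\|W_{k+1}-W_k\|$.

**Theorem 1 (Subsequence convergence).** *There are constants $a,b>0$ such that, for $k\ge1$:*

*(P1)* $h(W_k)-h(W_{k+1})\ge a\,d_k^2$;

*(P2)* $\langle\nabla h(W_{k+1}),W-W_{k+1}\rangle\ge-b\,d_k\|W-W_{k+1}\|$ *for all $W\in B$.*

*Consequently, $h(W_k)$ decreases to a limit $h^\star$, and every limit point of $\{W_k\}$ is critical.*

**Proof of Theorem 1.** Since $F_{k+1}$ is a projection onto a convex set,

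$$\langle\nabla_Fh(F_k,G_k),F-F_{k+1}\rangle\ge\tfrac1\lambda\langle F_k-F_{k+1},F-F_{k+1}\rangle\quad\text{for all }F\in\mathbb F. \tag{5}$$

Taking $F=F_k$ and using Taylor's formula, we get

$$h(F_k,G_k)-h(F_{k+1},G_k)\ge\left(\tfrac1\lambda-\tfrac L2\right)\|F_{k+1}-F_k\|^2.$$

Adding the analogous bound for $G$ gives (P1) with $a=\min(1/\lambda,1/\mu)-L/2$.

The polynomial map $\nabla h$ has some Lipschitz constant $M$ on $B$. Both gradients in Equation (3) are evaluated within distance $d_k$ of $W_{k+1}$. Hence Equation (5) and its analogue for $G$ give (P2) with $b=2M+1/\lambda+1/\mu$.

Finally, (P1) and $h\ge0$ show that $h(W_k)$ converges and $d_k\to0$. Passing to the limit in (P2) along a convergent subsequence shows that its limit is critical. □

**Theorem 2 (Sequence convergence).** *We have $\sum_kd_k<\infty$. In particular, $\{W_k\}$ converges to a critical point $W^\star$.*

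The proof uses one definition and two lemmas.

**Definition 1 (Free gradient).** For $x$ in a compact box $B\subset\mathbb R^N$, let $I(x)$ be the set of indices $j$ for which $x_j$ lies strictly between its two bounds. For a smooth function $f$, put

$$g(x)=\sum_{j\in I(x)}\big(\partial_jf(x)\big)^2.$$

The function $g$ is lower semicontinuous, because $I(x')\supseteq I(x)$ for $x'$ near $x$. The box splits into finitely many *open faces*, on each of which the set $I(x)$ and the coordinates outside it are constant.

The first lemma is the classical theorem of Puiseux [2, Chapter 8]. We recall its proof.

**Lemma 1 (Puiseux expansion).** *Let $Q(s,y)$ be a nonzero polynomial in two variables. There are an integer $q\ge1$ and finitely many functions, meromorphic near $0$, whose values at $u$ include all roots of $Q(u^{-q},\cdot)$ for every small $u>0$.*

**Proof.** Discard repeated factors of $Q$ and factors not involving $y$, and let $d$ be the remaining degree in $y$. For complex $s$ of large modulus, the leading coefficient and the discriminant are nonzero. The $d$ roots are therefore locally holomorphic in $s$, and a turn around a large circle permutes them. With $q=d!$ and $s=u^{-q}$, they become single-valued on a punctured disc about $u=0$. They grow at most like a power of $|s|$, so they are meromorphic at $0$. □

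The second lemma is the heart of the argument.

**Lemma 2 (Gradient inequality on a box).** *For every real polynomial $f$ and compact box $B$, there are $\theta\in[\frac12,1)$ and $\varepsilon>0$ such that*

$$g(x)\ge f(x)^{2\theta}\quad\text{whenever }x\in B\text{ and }0\le f(x)<\varepsilon. \tag{6}$$

**Proof.** We use the penalty

$$\Phi(x,s)=s^2g(x)+\big(s^2f(x)-s\big)^2,$$

which for large $s$ favors points with a small free gradient and with $f(x)$ close to $1/s$.

*Step 1: after a linear perturbation, the minimizers lie on a curve.* On an open face $S$ with free indices $I$, the function $\Phi$ is a polynomial in the $|I|+1$ variables $s$ and $x_j$ ($j\in I$). For each $i\in\{1,\dots,N\}$, the $|I|+2$ polynomials $s$, $x_i$, and $\partial_j\Phi$ ($j\in I$) satisfy an identity

$$Q_{S,i}\big(s,x_i,(\partial_j\Phi)_{j\in I}\big)=0$$

for some nonzero real polynomial $Q_{S,i}$. Indeed, the number of monomials of degree at most $D$ in these polynomials grows like $D^{|I|+2}$. They lie in a space of dimension $O(D^{|I|+1})$, so they are linearly dependent for large $D$.

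The product $\prod_{S,i}Q_{S,i}(s,y,(p_j)_{j\in I})$ is a nonzero polynomial in $(s,y,p)$. Fix $p\in\mathbb R^N$ for which it is a nonzero polynomial $Q(s,y)$. By lower semicontinuity, $\Phi(x,s)-\langle p,x\rangle$ has a minimizer $x=z(s)$ in $B$. On the open face containing $z(s)$, minimality gives $\partial_j\Phi(z(s),s)=p_j$ for $j\in I$. Therefore

$$Q(s,z_i(s))=0\quad\text{for all }s\text{ and }i. \tag{7}$$

*Step 2: differentiate along the curve.* Take $q$ from Lemma 1 and set $\theta=1-\frac1{2q}$. Suppose that Equation (6) fails for every $\varepsilon$. Then, for a sequence of positive numbers $u\to0$, there are points $x\in B$ with $f(x)=u^q$ and $g(x)<u^{2q-1}$. With $s=u^{-q}$, this gives $\Phi(x,s)<1/u$. Since $\langle p,\cdot\rangle$ is bounded on $B$, the minimizer $z=z(s)$ satisfies $\Phi(z,s)=O(1/u)$. Looking at each term of $\Phi$, we obtain

$$g(z)=O(u^{2q-1}),\qquad f(z)=u^q+O(u^{2q-1/2}). \tag{8}$$

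By Equation (7) and Lemma 1, we can pass to a subsequence along which $z$ stays in one open face, with free indices $I$, and each coordinate $z_i$ equals $\gamma_i(u)$ for one fixed meromorphic function $\gamma_i$. Each $\gamma_i$ is bounded along the sequence, so it is holomorphic at $0$. For $i\notin I$ it is constant along the sequence, so it is constant.

By Equation (8), the Taylor series of $f\circ\gamma$ begins with $u^q$. Along the sequence, the chain rule now gives

$$qu^{q-1}+O(u^q)=(f\circ\gamma)'(u)=\sum_{j\in I}\partial_jf(z)\,\gamma_j'(u)=O\big(\sqrt{g(z)}\big)=O(u^{q-1/2}).$$

Dividing by $u^{q-1}$ and letting $u\to0$ yields $q=0$, a contradiction. □

**Proof of Theorem 2.** Let $f=h-h^\star$, $e_k=f(W_k)$, and $\Delta_k=e_k-e_{k+1}$ for $k\ge1$. If some $e_k$ is zero, (P1) shows that the sequence is constant from then on. So assume that all $e_k$ are positive.

A small move from $W_{k+1}$ against the gradient, in the free coordinates only, stays in $B$. Applying (P2) to this move gives $g(W_{k+1})\le b^2d_k^2$. By Lemma 2 and (P1), for all large $k$,

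$$e_{k+1}^{2\theta}\le b^2d_k^2\le(b^2/a)\,\Delta_k. \tag{9}$$

Also $\Delta_k^{2\theta}\le\Delta_k$ for large $k$, and $e_k\le2\max(e_{k+1},\Delta_k)$. Hence there are $c\in(0,1)$ and $k_0$ such that

$$\Delta_k\ge c\,e_k^{2\theta}\quad\text{for }k\ge k_0. \tag{10}$$

Using (P1) once more, we get

$$\sqrt{ac}\;d_k\le\sqrt{c\,\Delta_k}\le\frac{\Delta_k}{e_k^{\theta}}\le\int_{e_{k+1}}^{e_k}t^{-\theta}\,dt.$$

Since $\theta<1$, summation gives

$$\sum_{j\ge k}d_j\le\frac{e_k^{1-\theta}}{(1-\theta)\sqrt{ac}}<\infty\quad\text{for }k\ge k_0. \tag{11}$$

Thus $\{W_k\}$ converges, and its limit is critical by Theorem 1. □

**Theorem 3 (Convergence rate).** *Let $\theta$ be as above. If $\theta=\frac12$, then $\|W_k-W^\star\|=O(\rho^k)$ for some $\rho\in(0,1)$. Otherwise,*

$$\|W_k-W^\star\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

**Proof of Theorem 3.** Again we may assume that all $e_k$ are positive. By Equation (11), $\|W_k-W^\star\|=O(e_k^{1-\theta})$, so it suffices to bound $e_k$.

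- *Case I:* $\theta=\frac12$. Equation (10) says that $e_{k+1}\le(1-c)e_k$.
- *Case II:* $\theta>\frac12$. Equation (10) gives $c\le\int_{e_{j+1}}^{e_j}t^{-2\theta}\,dt$ for $j\ge k_0$. Summing, we get $c(k-k_0)\le e_k^{1-2\theta}/(2\theta-1)$, so $e_k=O(k^{-1/(2\theta-1)})$. □

*Remark 2.* The rates in [14] are expressed through a KL exponent of $h+\delta_B$ at $W^\star$. Property (P2) says that $\operatorname{dist}(0,\partial(h+\delta_B)(W_{k+1}))\le b\,d_k$. Any such exponent, raised to $\frac12$ if it is smaller, therefore satisfies Equation (9) up to a constant. So Theorem 3 holds for that exponent too.

*Remark 3.* The proofs also allow the variable steps of [14, Remark 1]. They need only that the steps stay bounded away from zero and that $1/\lambda_k-L_k/2$ and its analogue for $\mu_k$ have a positive lower bound. Here $L_k$ is a Lipschitz constant for the block gradient used at that step.

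## 4 NORM-BOUNDED FACTORS

Liu et al. [14, Section 4] also consider the constraints

$$\mathbb F=\{F\ge0:\|F\|\le c_1\},\qquad\mathbb G=\{G\ge0:\|G\|\le c_2\}.$$

Theorems 1–3 hold for these sets as well, with any $L\ge\max(c_1^2,c_2^2)$. The proof of Theorem 1 used only compactness and convexity. To recover Equation (9), we pull the objective back to a box, in the manner of [16, Proposition 2.2].

Write each factor in spherical coordinates, with all angles in $[0,\pi/2]$. Represent the cosine and sine of each angle as $(1-\tau^2)/(1+\tau^2)$ and $2\tau/(1+\tau^2)$, with $\tau\in[0,1]$. After scaling the two radii, this gives a rational map $\psi$ from $[0,1]^N$ onto $\mathbb F\times\mathbb G$ whose denominators have no real zeros.

Lemma 2 holds for the rational function $f=h\circ\psi-h^\star$ with the same proof. In Step 1, multiply the monomials by the $D$th power of a common denominator before counting dimensions. In Step 2, $f$ is still holomorphic near $\gamma(0)$, which lies in the box.

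Choose $x$ with $\psi(x)=W_{k+1}$, and let $j\in I(x)$. In (P2), take for $W$ the image of the point obtained by changing $x_j$ to $x_j\pm t$. Dividing by $t$ and letting $t\downarrow0$ gives $|\partial_jf(x)|\le b\,d_k\|\partial_j\psi(x)\|$. Hence $g(x)=O(d_k^2)$, while $f(x)=e_{k+1}$. Equation (9) follows with a different constant, and the rest of the argument is unchanged.

## 5 CONCLUSION

We have given a self-contained proof that alternating projected gradient descent for factor-bounded NMF converges to a critical point, with the rates found by Liu et al. The step that earlier proofs delegate to the KL theory reduces to a dimension count and the chain rule along one Puiseux arc. The dimension count relies on the objective being polynomial or rational, as it is in NMF, and does not extend to general analytic objectives.
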